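# A Short Proof of the Error Bound for Dantzig-Type Multiple Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the estimation error bound of Park, He & Zhou (2017) for Dantzig-type quantile regression at several quantile levels. One pointwise inequality takes the place of both symmetrization and the contraction principle, and no result from empirical process theory is used. The hypotheses are no stronger than those of the original proof, and the bound is slightly sharper.

*Key words and phrases:* Dantzig selector, fused lasso, high dimensional data, Lipschitz loss, quantile regression.

## 1 Introduction

Park, He & Zhou (2017) estimate $K$ sparse regression quantiles by minimizing a fused, weighted $\ell_1$ penalty under constraints on the quantile losses. Their main result, Theorem 1, bounds the $\ell_2$ error at all levels simultaneously, and their model selection results are deduced from it.

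The difficulty is to control the empirical loss uniformly over an $\ell_1$ ball. Following Belloni & Chernozhukov (2011), they bound a variance, apply a symmetrization lemma, and then invoke the contraction principle of Ledoux & Talagrand (1991) for exponential moments. The other standard route combines symmetrization, contraction in expectation and a concentration inequality for suprema (van de Geer (2008); Bühlmann & van de Geer (2011, Chapter 14)). These are the shortest earlier arguments that we know.

We replace these tools by the following observation. Let $h$ and $u$ be continuous functions on a compact set, and define $c$ and $m$ by $c\pm m=\max(h\pm u)$. Then $h\le c-|u-m|$, so that
$$
\max\{h+g(u)\}\le c+g(m)\qquad\text{for every 1-Lipschitz function } g .
$$
The point $m$ does not depend on $g$. For a random $g$, we therefore only have to handle the single random variable $g(m)$. Beyond this, the proof needs only convexity, Taylor's formula and Markov's inequality.

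Section 2 defines the estimator, Section 3 states the main theorems, and Section 4 applies them to the two-step procedure. Discussion and proofs are in the Appendix.

## 2 Model and Method

Let $y_1,\ldots,y_n$ be independent, and let $x_1,\ldots,x_n\in\mathbb R^p$ be fixed, with $n^{-1}\sum_i x_{ij}^2\le1$ for each $j$ and $p>n\vee K$. For levels $\tau_1,\ldots,\tau_K\in(0,1)$, assume that
$$
\operatorname{pr}\{y_i\le x_i^T\beta(\tau_k)\}=\tau_k\qquad(i=1,\ldots,n;\ k=1,\ldots,K).
$$
Let $T^{(k)}$ be the support of $\beta(\tau_k)$, with $s_k=|T^{(k)}|$ and $s_0=\max_k s_k\ge1$. For $k\ge2$, let $B^{(k)}$ be the support of $\beta(\tau_k)-\beta(\tau_{k-1})$. Write
$$
\rho_\tau(z)=z\{\tau-I(z\le0)\},\qquad
\hat Q_k(\beta)=\frac1n\sum_i\rho_{\tau_k}(y_i-x_i^T\beta),\qquad
\|\delta\|_n^2=\frac1n\sum_i(x_i^T\delta)^2 .
$$
Given nonnegative weights, $\lambda\ge0$ and thresholds $r_k$, the estimator $(\hat\beta^{(1)},\ldots,\hat\beta^{(K)})$ is any minimizer of
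$$
F=\sum_{k}\sum_j w_j^{(k)}|\beta_j^{(k)}|+\lambda\sum_{k\ge2}\sum_j v_j^{(k)}|\beta_j^{(k)}-\beta_j^{(k-1)}| \tag{2.1}
$$
subject to $\hat Q_k(\beta^{(k)})\le r_k$ $(k=1,\ldots,K)$. The weights and thresholds may depend on the data. For $\eta\ge0$, define the event
$$
E_\eta=\big\{\hat Q_k(\beta(\tau_k))\le r_k\le\hat Q_k(\beta(\tau_k))+\eta\quad(k=1,\ldots,K)\big\}.
$$

## 3 Main Theorems

Fix $c_0\ge0$, and let $A^{(k)}=\{\delta:\|\delta_{(T^{(k)})^c}\|_1\le c_0\|\delta_{T^{(k)}}\|_1\}$.

**Condition 1** (densities). Each $y_i$ has a differentiable density $f_i$. There are constants $L,U'>0$ with $f_i\{x_i^T\beta(\tau_k)\}\ge L$ and $|f_i'|\le U'$ for all $i$ and $k$.

**Condition 2** (weights). All $v_j^{(k)}$ are at most $W_0$. The weights $w^{(k)}$ on $T^{(k)}$ and $v^{(k)}$ on $B^{(k)}$ are at most $W_1$, and the remaining weights are at least $W_2$. These nonnegative numbers satisfy
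$$
W_2>2\lambda W_0,\qquad c_0\ge\frac{W_1+2\lambda W_0}{W_2-2\lambda W_0}.
$$

**Condition 3** (restricted eigenvalue and restricted nonlinear impact). There are $\kappa_1,\kappa_2,q>0$ such that, for all $k$ and all $\delta\in A^{(k)}$,
$$
\kappa_1\|\delta_{T^{(k)}}\|_2\le\|\delta\|_n,\qquad
\kappa_2\|\delta_{T^{(k)}\cup J}\|_2\le\|\delta\|_n,\qquad
\frac qn\sum_i|x_i^T\delta|^3\le\|\delta\|_n^3 .
$$
Here $J$ indexes the $s_0$ entries of $\delta$ outside $T^{(k)}$ that are largest in absolute value, or all entries outside $T^{(k)}$ if there are fewer.

Put
$$
\gamma=\Big\{\frac{2\log(2pKn)}n\Big\}^{1/2},\qquad b=\frac{(1+c_0)s_0^{1/2}\gamma}{\kappa_1}.
$$
Since $2pKn\le p^4$, we have $\gamma\le3(\log p/n)^{1/2}$.

**Theorem 1.** *Assume Conditions 1 and 3, and fix $\eta$. Suppose that*
$$
0\le\eta<\frac{9L^3q^2}{32U'^2},\qquad b\le\frac{3L^2q}{16U'}. \tag{3.1}
$$
*There is an event $G$, free of the weights and thresholds, with $\operatorname{pr}(G)\ge1-1/n$ and the following property. On $G\cap E_\eta$, whenever Condition 2 holds, every solution of (2.1) satisfies*
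$$
\max_k\|\hat\beta^{(k)}-\beta(\tau_k)\|_2\le\Delta:=
C_1\frac{(1+c_0)^{3/2}}{\kappa_1\kappa_2}\Big(\frac{s_0\log p}n+\eta\Big)^{1/2}, \tag{3.2}
$$
*where $C_1=12/L+2/L^{1/2}$. In particular, under Conditions 1–3 and (3.1), the bound holds with probability at least $1-1/n-\operatorname{pr}(E_\eta^c)$.*

**Theorem 2.** *Under the same assumptions and on the same event,*
$$
\sum_k\big\|\hat\beta^{(k)}_{(T^{(k)})^c}\big\|_1+\lambda\sum_{k\ge2}\big\|(\hat\beta^{(k)}-\hat\beta^{(k-1)})_{(B^{(k)})^c}\big\|_1
\le(1+3\lambda)\frac{W_1}{W_2}Ks_0^{1/2}\Delta. \tag{3.3}
$$

## 4 Two-Step Procedure

Let $\tilde\beta^{(k)}$ minimize $\hat Q_k(\beta)+\tilde\lambda_k\|\beta\|_1$, where $0\le\tilde\lambda_k\le C_2(\log p/n)^{1/2}$, and let $\tilde s_k=\|\tilde\beta^{(k)}\|_0$. With the SCAD weight function $\psi(z)=1\wedge[(a\lambda_n-|z|)_+/\{(a-1)\lambda_n\}]$, $a>1$, Park et al. choose
$$
w_j^{(k)}=\psi(\tilde\beta_j^{(k)}),\qquad
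v_j^{(k)}=\psi(\tilde\beta_j^{(k)}-\tilde\beta_j^{(k-1)}),\qquad
r_k=\hat Q_k(\tilde\beta^{(k)})+\Lambda_k\frac{\tilde s_k\log p}n .
$$
For constants $C_4,C_5>0$, the accuracy of the initial estimates is described by the event
$$
\tilde E=\big\{\|\tilde\beta^{(k)}-\beta(\tau_k)\|_2\le C_4(s_k\log p/n)^{1/2},\ \ \tilde s_k\le C_5s_k\quad(k=1,\ldots,K)\big\}.
$$
Set $C=C_4(1+C_5)^{1/2}$ and $d=C_4(s_0\log p/n)^{1/2}$.

**Corollary.** *Let $\lambda<1/2$, $\lambda_n\ge2d$ and $\Lambda_k\ge6C$. Suppose that every nonzero $|\beta_j(\tau_k)|$ is at least $C_4(2\log p/n)^{1/2}$. Assume Conditions 1 and 3 and (3.1), with*
$$
c_0=\frac{1+2\lambda}{1-2\lambda},\qquad \eta=\big(C_2C+C_5\max_k\Lambda_k\big)\frac{s_0\log p}n .
$$
*Then the following hold with probability at least $1-2/n-\operatorname{pr}(\tilde E^c)$.*

*(i) The estimator satisfies (3.2).*

*(ii) If, in absolute value, the nonzero true coefficients exceed $(a\lambda_n+d)\vee\Delta$ and their nonzero adjacent differences exceed $(a\lambda_n+2d)\vee2\Delta$, then all the sets $T^{(k)}$ and $B^{(k)}$ are recovered exactly.*

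## 5 Appendix

### 5.1 Discussion of the Theorems and Conditions

Our comparison is with the version of Park et al. whose appendix is Section 9, and we take their hypotheses in the form used in that appendix. Their $k(s_0,c_0)$, $k(2s_0,c_0)$ and $q(2s_0,c_0)$ are our $\kappa_1$, $\kappa_2$ and $q$. Theorems 1 and 2 give their Theorems 1 and 2, with the same probability and the same range of $\eta$, and with $(1+c_0)^{3/2}$ in place of $(1+c_0)^2$. The Corollary corresponds to their Theorems 3 and 4. There they bound $\operatorname{pr}(\tilde E^c)$ by quoting Belloni & Chernozhukov (2011). We leave this term explicit, and it plays no part in Theorems 1 and 2.

The second inequality in (3.1) is a sample size requirement. Park et al. use such a requirement just after their (9.8). With the constant supplied by their (9.7), it implies $8b\le3L^2q/(16U')$, so ours is weaker.

Some requirement of this kind is necessary. Take $K=1$, $\tau_1=1/2$, unit weights, $\lambda=\eta=0$, $c_0=1$, $\beta(\tau_1)=(M,0,\ldots,0)^T$ and $r_1=\hat Q_1(\beta(\tau_1))$. Let $x_{11}=n^{1/2}$ be the only nonzero entry in the first row and first column of the design. Let the errors have the law
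$$
\tfrac12N(0,1)+\tfrac14N(n^{1/2}M,1)+\tfrac14N(-n^{1/2}M,1).
$$
Conditions 1–3 then hold with constants free of $M$. With probability at least $1/8$ we have $y_1\le0$, in which case zero is feasible and the estimation error is $M$. For $n>8$ and large $M$, the conclusion of Theorem 1 fails.

Our contribution is the proof of Lemma 1, whose conclusion is classical up to constants. Several of its ingredients have precedents.

- Changing one summand at a time is also how contraction inequalities are proved (Ledoux & Talagrand (1991); Maurer (2016)).
- A difference of two optimal values, like our $m$, defines the minimax forecaster in online prediction (Cesa-Bianchi et al. (1997); Cesa-Bianchi & Shamir (2011)).
- The chord bound is that of Hoeffding (1963). For linear summands, convex comparison is a known substitute for symmetrization; see Khribch & Chérief-Abdellatif (2026).

The deterministic steps are streamlined versions of known ones. The cone argument and the deductions of Theorem 2 and the Corollary follow Park et al., and the passage to the $\ell_2$ norm is a variant of that in Bickel et al. (2009). Rescaling to one fixed radius is the convexity device of van de Geer (2008) and Belloni & Chernozhukov (2011). It removes the two cases in Lemma 2 of Park et al., and it avoids applying a fixed-radius bound at a random radius, as is done in their (9.8).

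### 5.2 Lemmas and Proofs

Let $D_k(\delta)=\hat Q_k(\beta(\tau_k)+\delta)-\hat Q_k(\beta(\tau_k))$. This function is convex and vanishes at zero.

**Lemma 1.** *Let $g_1,\ldots,g_n$ be independent random 1-Lipschitz functions on $\mathbb R$, with $g_i(0)=0$ and $Eg_i(u)=0$ for every $u$. For $R>0$, let*
$$
Z=\max_{\|\delta\|_1\le R}\sum_i g_i(x_i^T\delta).
$$
*Then $\operatorname{pr}(Z\ge z)\le2p\exp\{-z^2/(2nR^2)\}$ for all $z>0$.*

Lemma 1 does the work of Lemmas 3 and 4 of Park et al.

**Proof.** Fix $\theta>0$. We claim that $Ee^{\theta Z}$ does not decrease when one $g_i$ is replaced by $u\mapsto\sigma_iu$, where $\sigma_i$ is a new independent fair sign.

Condition on the other functions, let $h(\delta)=\sum_{l\ne i}g_l(x_l^T\delta)$, and define $c$ and $m$ by
$$
c\pm m=\max_{\|\delta\|_1\le R}\{h(\delta)\pm x_i^T\delta\}.
$$
These two equations give $h(\delta)\le c-|x_i^T\delta-m|$ on the ball. The Lipschitz property gives $g_i(x_i^T\delta)\le g_i(m)+|x_i^T\delta-m|$. Adding, we obtain
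$$
Z\le c+g_i(m).
$$
Under the conditioning, $c$ and $m$ are constants, and $g_i(m)$ has mean zero and lies in $[-|m|,|m|]$. Bounding the exponential by its chord over this interval yields
$$
E(e^{\theta Z}\mid g_l,\ l\ne i)\le\tfrac12e^{\theta(c+m)}+\tfrac12e^{\theta(c-m)} .
$$
The right side is exactly the conditional expectation after the replacement, which proves the claim.

The new functions satisfy the same hypotheses, so we may replace all $n$ in turn. Using $\cosh x\le e^{x^2/2}$, we get
$$
Ee^{\theta Z}\le E\exp\Big(\theta R\max_j\Big|\sum_i\sigma_ix_{ij}\Big|\Big)
\le2\sum_j\prod_i\cosh(\theta Rx_{ij})\le2p\,e^{n\theta^2R^2/2}.
$$
Now apply Markov's inequality with $\theta=z/(nR^2)$. $\square$

**Lemma 2.** *Assume Condition 1, and fix $R_1,\ldots,R_K>0$. With probability at least $1-1/n$, for all $k$ and all $\delta$ with $\|\delta\|_1\le R_k$,*
$$
D_k(\delta)>\frac1n\sum_i\Big(\frac L2|x_i^T\delta|^2-\frac{U'}6|x_i^T\delta|^3\Big)_+-\gamma R_k .
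$$

Lemma 2 specializes Lemma 1 to the quantile loss, whose mean is expanded as in Belloni & Chernozhukov (2011).

**Proof.** Fix $k$, put $\epsilon_i=y_i-x_i^T\beta(\tau_k)$, and let
$$
\ell_i(u)=\rho_{\tau_k}(\epsilon_i-u)-\rho_{\tau_k}(\epsilon_i)=\int_0^u\{I(\epsilon_i\le z)-\tau_k\}\,dz .
$$
The convex function $E\ell_i$ and its first derivative vanish at zero. Its second derivative there is at least $L$, and its third derivative is bounded in absolute value by $U'$. Hence $E\ell_i(u)\ge(Lu^2/2-U'|u|^3/6)_+$.

The functions
$$
g_i(u)=E\ell_i(u)-\ell_i(u)=\int_0^u\{\operatorname{pr}(\epsilon_i\le z)-I(\epsilon_i\le z)\}\,dz
$$
satisfy the hypotheses of Lemma 1. Therefore $n^{-1}\sum_ig_i(x_i^T\delta)<\gamma R_k$ throughout the ball, except with probability at most $2pe^{-n\gamma^2/2}=1/(Kn)$. Since $D_k(\delta)=n^{-1}\sum_i\ell_i(x_i^T\delta)$, a union bound over $k$ gives the result. $\square$

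### 5.3 Proofs of Theorems

**Proof of Theorem 1.** Let $t$ be the positive root of $Lt^2/4-bt=\eta$, and put $t_*=3Lq/(2U')$. The inequalities (3.1) say that $\eta<Lt_*^2/8$ and $b\le Lt_*/8$. Thus $Lt_*^2/4-bt_*>\eta$, and so $t<t_*$. Let $G$ be the event of Lemma 2 with every $R_k$ equal to $R=(1+c_0)s_0^{1/2}t/\kappa_1$, so that $\gamma R=bt$. Work on $G\cap E_\eta$, fix $k$, and write $T=T^{(k)}$ and $\hat\delta=\hat\beta^{(k)}-\beta(\tau_k)$.

First, $\hat\delta\in A^{(k)}$. Replacing $\hat\beta^{(k)}$ alone by $\beta(\tau_k)$ preserves feasibility, so it cannot decrease $F$. At most two fusion sums change, and the triangle inequality gives
$$
0\le W_1\|\hat\delta_T\|_1-W_2\|\hat\delta_{T^c}\|_1+2\lambda W_0\|\hat\delta\|_1 .
$$
By Condition 2, $\|\hat\delta_{T^c}\|_1\le c_0\|\hat\delta_T\|_1$.

Second, $\|\hat\delta\|_n<t$. Otherwise, let $\delta=t\hat\delta/\|\hat\delta\|_n\in A^{(k)}$. On $E_\eta$ we have $D_k(\hat\delta)\le\eta$, so $D_k(\delta)\le\eta$ by convexity. However, $\|\delta\|_1\le(1+c_0)s_0^{1/2}\|\delta_T\|_2\le R$. Lemma 2, Condition 3 and $t<t_*$ then give the contradiction
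$$
D_k(\delta)>\frac{Lt^2}2-\frac{U't^3}{6q}-bt\ge\frac{Lt^2}4-bt=\eta .
$$

Finally, take $J$ as in Condition 3 for $\hat\delta$. Each entry of $\hat\delta$ outside $T\cup J$ is at most $s_0^{-1/2}\|\hat\delta_J\|_2$ in absolute value, and these entries have $\ell_1$ norm at most $c_0s_0^{1/2}\|\hat\delta_T\|_2$. Their squares therefore sum to at most $c_0\|\hat\delta_{T\cup J}\|_2^2$, and
$$
\|\hat\delta\|_2\le\frac{(1+c_0)^{1/2}}{\kappa_2}\,t
\le\frac{(1+c_0)^{1/2}}{\kappa_2}\Big\{\frac{4b}L+2\Big(\frac\eta L\Big)^{1/2}\Big\}.
$$
This implies (3.2), because $\gamma\le3(\log p/n)^{1/2}$ and $\kappa_1\le1$. The last inequality is Condition 3 applied to a coordinate vector supported in a nonempty $T^{(k)}$. $\square$

**Proof of Theorem 2.** Let $S$ be the left side of (3.3), and put $\hat\delta^{(k)}=\hat\beta^{(k)}-\beta(\tau_k)$. The true coefficients are feasible, so $F$ is no larger at the estimator than at the truth. The terms of $F$ outside the sets $T^{(k)}$ and $B^{(k)}$ vanish at the truth, and they total at least $W_2S$ at the estimator. Applying the triangle inequality to the other terms gives
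$$
W_2S\le W_1\Big\{\sum_k\|\hat\delta^{(k)}_{T^{(k)}}\|_1+\lambda\sum_{k\ge2}\|(\hat\delta^{(k)}-\hat\delta^{(k-1)})_{B^{(k)}}\|_1\Big\}
\le W_1K\{s_0^{1/2}+2\lambda(2s_0)^{1/2}\}\Delta .
$$
The last step uses (3.2) and $|B^{(k)}|\le2s_0$. Since $2\sqrt2<3$, (3.3) follows. $\square$

**Proof of the Corollary.** Work on $\tilde E$, and put $\tilde\delta^{(k)}=\tilde\beta^{(k)}-\beta(\tau_k)$. This vector has at most $(1+C_5)s_k$ nonzero entries, so $\|\tilde\delta^{(k)}\|_1\le R_k:=Cs_k(\log p/n)^{1/2}$. Each true nonzero coefficient that $\tilde\beta^{(k)}$ misses contributes at least $2C_4^2\log p/n$ to $\|\tilde\delta^{(k)}\|_2^2$. Hence $\tilde s_k\ge s_k/2$.

Outside an event of probability at most $1/n$,
$$
-\Lambda_k\frac{\tilde s_k\log p}n\le-\gamma R_k\le D_k(\tilde\delta^{(k)})\le\tilde\lambda_kR_k\le C_2C\frac{s_0\log p}n\qquad(k=1,\ldots,K).
$$
The second inequality comes from Lemma 2 and the third from the optimality of $\tilde\beta^{(k)}$; both are trivial if $R_k=0$. Adding $\Lambda_k\tilde s_k\log p/n$ shows that $E_\eta$ holds.

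Since $\lambda_n\ge2d$, all weights outside the sets $T^{(k)}$ and $B^{(k)}$ equal one. Condition 2 thus holds with $W_0=W_1=W_2=1$, and Theorem 1 gives (i).

Under the assumptions of (ii), the weights on these sets vanish, so we may take $W_1=0$. For $\lambda>0$, Theorem 2 then excludes false nonzero coefficients and false nonzero differences, while (3.2) shows that no true one is estimated as zero. For $\lambda=0$ there is no fusion penalty, and (ii) is asserted for the sets $T^{(k)}$ only, by the same argument. $\square$
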